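# A SHORT CONVERGENCE PROOF FOR THE INNER-OUTER PAGERANK ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence results of Gleich, Gray, Greif, and Lau for their inner-outer PageRank iteration. We assume a column stochastic matrix, damping factors $0<\beta<\alpha<1$, and exact arithmetic. With exact inner solves, the outer errors and increments contract in the 1-norm by the sharp factor $(\alpha-\beta)/(1-\beta)$. With any positive number of inner Richardson steps, started at the current outer iterate, the error contracts by a factor of at most $\alpha$. With any inner solver whose residual is at most $\zeta$ times the previous outer increment, the errors obey a geometric bound, whose rate is below 1 exactly when $\zeta<(1-\alpha)/2$. All these bounds come from one triangle inequality. The proofs use no inverse matrix, infinite series, or M-matrix theory.

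**Key words.** PageRank, inner-outer iterations, contraction, inexact solves, stationary schemes

**AMS subject classifications.** 65F10, 65F15, 65C40

## 1. Introduction.

PageRank [10] scores the nodes of a directed graph by the long-run behavior of a random walk that occasionally restarts. The probability $\alpha$ of not restarting is called the *damping factor*, and the power method can be slow when it is near 1. Gleich, Gray, Greif, and Lau [7] address this with an inner-outer iteration, which solves a sequence of problems having a smaller damping factor $\beta$.

Their main convergence result [7, Lemma 4.1] states that, for exact inner solves and $0<\beta<\alpha<1$, the outer iteration contracts by the factor $(\alpha-\beta)/(1-\beta)$. It is accompanied by a contraction estimate for the inner iteration [7, Lemma 4.2] and by an error bound for inexact solves under a residual condition [7, (4.5)].

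In this paper we prove all three results under their original hypotheses, with the same rates and with constants that are no larger. We also recover the known bound for finitely many inner steps. Our contribution is the proof. We leave the iteration in implicit form and regard its right-hand side as a function of two vectors. The PageRank equation, the outer step, and the inner step then differ only in the arguments given to this function, and a single estimate serves for all of them. No iteration matrix has to be computed or bounded.

Section 2 sets up the problem and reviews earlier proofs. Section 3 writes the method in the form we need. The proofs are in section 4, and section 5 contains closing remarks.

## 2. The PageRank problem.

Given a column stochastic matrix $P\in\mathbb R^{n\times n}$, a probability vector $\mathbf v$, and $\alpha\in(0,1)$, the PageRank vector is the solution of

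$$\mathbf x=\alpha P\mathbf x+(1-\alpha)\mathbf v. \tag{2.1}$$

Throughout, $\|\cdot\|$ is the 1-norm. Since $\sum_i|\sum_jP_{ij}z_j|\le\sum_j|z_j|\sum_iP_{ij}$, we have

$$\|P\mathbf z\|\le\|\mathbf z\|\qquad\text{for all }\mathbf z. \tag{2.2}$$

If $0\le\gamma<1$ and $\mathbf z=\gamma P\mathbf z$, then (2.2) forces $\mathbf z=0$. Hence every system $\mathbf z=\gamma P\mathbf z+\mathbf b$ has exactly one solution, and all the vectors introduced below are well defined.

Earlier analyses of the inner-outer method work with its iteration matrices. In [7] the outer matrix $(\alpha-\beta)(I-\beta P)^{-1}P$ is formed, and the norm of the inverse is found from the theory of M-matrices; a Neumann series would also do. Inexact solves are treated there in the manner of Elman and Golub [4], by solving a second-order recurrence in closed form. Convergence for arbitrary numbers of inner steps is due to Gleich [6] and Bai [1], who express the error through a polynomial in $P$ and bound its norm. The general theory of such nested iterations is developed in [9].

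The same scheme occurs in dynamic programming, in the evaluation step of $\lambda$-policy iteration with $\lambda=\beta/\alpha$; see Bertsekas [2, 3]. The factor $\alpha(1-\lambda)/(1-\lambda\alpha)$ in [2] is the one above, and the map (3.1) below is the map $W$ of [3, Proposition 2.5]. In [3] the outer step is analyzed as a power series and its truncations as sums of powers.

The devices we use are familiar. Moving a small multiple of an unknown distance to the left-hand side is the idea of Palais's proof of the contraction principle [11]. Gleich, Lim, and Yu [8] use it for a different, nonlinear inner-outer scheme. Contractions of two arguments appear in the work of Frommer and Szyld on asynchronous two-stage methods [5]. Our accounts of [1, 5, 6, 8, 11] are from memory and have not been rechecked against the texts. None of our proofs depends on a cited result.

## 3. The inner-outer method.

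Fix $0<\beta<\alpha<1$ and define

$$F(\mathbf y,\mathbf w)=\beta P\mathbf y+(\alpha-\beta)P\mathbf w+(1-\alpha)\mathbf v. \tag{3.1}$$

The PageRank equation (2.1) becomes

$$\mathbf x=F(\mathbf x,\mathbf x). \tag{3.2}$$

The *outer iteration* of [7], which is $(I-\beta P)\mathbf x_{k+1}=(\alpha-\beta)P\mathbf x_k+(1-\alpha)\mathbf v$, becomes

$$\mathbf x_{k+1}=F(\mathbf x_{k+1},\mathbf x_k). \tag{3.3}$$

The *inner iteration*, which approximates the solution of (3.3), is

$$\mathbf y_0=\mathbf x_k,\qquad \mathbf y_{j+1}=F(\mathbf y_j,\mathbf x_k). \tag{3.4}$$

The practical algorithm starts from $\mathbf x_0=\mathbf v$ and has two tolerances $\eta,\tau>0$. It sets $\mathbf x_{k+1}=\mathbf y_j$ for the first $j\ge1$ at which the inner residual $\mathbf y_{j+1}-\mathbf y_j$ has norm below $\eta$. It stops when the outer residual $F(\mathbf x_k,\mathbf x_k)-\mathbf x_k$ has norm below $\tau$. Our theorems allow any $\mathbf x_0\in\mathbb R^n$.

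## 4. Convergence analysis.

By (2.2) and the triangle inequality,

$$\|F(\mathbf y,\mathbf w)-F(\mathbf y',\mathbf w')\|\le\beta\|\mathbf y-\mathbf y'\|+(\alpha-\beta)\|\mathbf w-\mathbf w'\|. \tag{4.1}$$

This is the only estimate on $F$ that we need. We write $\mathbf e_k=\mathbf x_k-\mathbf x$ and

$$\rho=\frac{\alpha-\beta}{1-\beta}=1-\frac{1-\alpha}{1-\beta}.$$

The second expression shows that $\rho<1$ and that $\rho$ decreases as $\beta$ increases toward $\alpha$.

### 4.1. The outer iterations.

We begin with the main result, [7, Lemma 4.1].

THEOREM 4.1. *Let $0<\beta<\alpha<1$, and suppose that (3.3) is solved exactly at every step. Then*

$$\|\mathbf x_{k+1}-\mathbf x\|\le\rho\,\|\mathbf x_k-\mathbf x\|\qquad(k\ge0)$$

*and*

$$\|\mathbf x_{k+1}-\mathbf x_k\|\le\rho\,\|\mathbf x_k-\mathbf x_{k-1}\|\qquad(k\ge1).$$

*In particular, $\mathbf x_k\to\mathbf x$.*

*Proof.* If $\mathbf y=F(\mathbf y,\mathbf w)$ and $\mathbf y'=F(\mathbf y',\mathbf w')$, then the left side of (4.1) is $\|\mathbf y-\mathbf y'\|$, so

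$$(1-\beta)\|\mathbf y-\mathbf y'\|\le(\alpha-\beta)\|\mathbf w-\mathbf w'\|.$$

Take $(\mathbf y,\mathbf w)=(\mathbf x_{k+1},\mathbf x_k)$, and let $(\mathbf y',\mathbf w')$ be first $(\mathbf x,\mathbf x)$ and then $(\mathbf x_k,\mathbf x_{k-1})$. $\square$

The factor cannot be improved. The columns of $P-I$ sum to zero, so $P\mathbf z=\mathbf z$ for some $\mathbf z\ne0$. The sequence $\mathbf x_k=\mathbf x+\rho^k\mathbf z$ satisfies (3.3) and gives equality in both bounds. Thus the linear map $\mathbf e_k\mapsto\mathbf e_{k+1}$ has norm and spectral radius equal to $\rho$, as found in [7].

### 4.2. The inner iterations.

The next statement is [7, Lemma 4.2].

LEMMA 4.2. *Let $\mathbf y$ solve $\mathbf y=F(\mathbf y,\mathbf x_k)$. The iterates (3.4) satisfy*

$$\|\mathbf y_{j+1}-\mathbf y\|\le\beta\|\mathbf y_j-\mathbf y\|\quad(j\ge0),\qquad \|\mathbf y_{j+1}-\mathbf y_j\|\le\beta\|\mathbf y_j-\mathbf y_{j-1}\|\quad(j\ge1).$$

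*Proof.* Both inequalities are (4.1) with $\mathbf w=\mathbf w'=\mathbf x_k$. $\square$

Comparing the inner iterates with $\mathbf x$ instead of $\mathbf y$ gives the convergence of the practical method; cf. [1, 6].

THEOREM 4.3. *Let $0<\beta<\alpha<1$ and $q_j=\rho+(1-\rho)\beta^j$. The iterates (3.4) satisfy*

$$\|\mathbf y_j-\mathbf x\|\le q_j\|\mathbf e_k\|\qquad(j\ge0).$$

*If each $\mathbf x_{k+1}$ is obtained by at least one step of (3.4), under any stopping rule, then $\|\mathbf e_k\|\le\alpha^k\|\mathbf e_0\|$.*

*Proof.* By (3.2), (3.4), and (4.1),

$$\|\mathbf y_{j+1}-\mathbf x\|\le\beta\|\mathbf y_j-\mathbf x\|+(\alpha-\beta)\|\mathbf e_k\|.$$

Since $q_0=1$ and $q_{j+1}=\beta q_j+(\alpha-\beta)$, the first claim follows by induction. The second follows because $q_j\le q_1=\alpha$ for $j\ge1$. $\square$

Consequently the algorithm of section 3 terminates for all $\eta,\tau>0$. The inner residuals tend to zero by Lemma 4.2, and the outer residual $-(I-\alpha P)\mathbf e_k$ tends to zero by Theorem 4.3.

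Finally we consider an arbitrary inner solver, of which we know only the residual $\mathbf s_k$. This is the setting of [7, (4.4)–(4.5)].

THEOREM 4.4. *Let $0<\beta<\alpha<1$ and $\zeta\ge0$, and suppose that*

$$\mathbf x_{k+1}=F(\mathbf x_{k+1},\mathbf x_k)+\mathbf s_k,\qquad \|\mathbf s_k\|\le\zeta\|\mathbf x_k-\mathbf x_{k-1}\|\qquad(k\ge2).$$

*Put $\sigma=\zeta/(1-\beta)$, and let $\xi$ be the positive root of $\xi^2=(\rho+\sigma)\xi+\sigma$. Then*

$$\|\mathbf e_k\|\le\vartheta\,\xi^k\quad(k\ge1),\qquad \vartheta=\max\{\|\mathbf e_1\|/\xi,\ \|\mathbf e_2\|/\xi^2\}. \tag{4.2}$$

*Moreover, $\xi<1$ if and only if $\zeta<(1-\alpha)/2$.*

*Proof.* For $k\ge2$, (3.2) and (4.1) give

$$\|\mathbf e_{k+1}\|\le\beta\|\mathbf e_{k+1}\|+(\alpha-\beta)\|\mathbf e_k\|+\zeta(\|\mathbf e_k\|+\|\mathbf e_{k-1}\|),$$

that is,

$$\|\mathbf e_{k+1}\|\le(\rho+\sigma)\|\mathbf e_k\|+\sigma\|\mathbf e_{k-1}\|. \tag{4.3}$$

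The sequence $\vartheta\xi^k$ satisfies this recurrence with equality and dominates $\|\mathbf e_k\|$ for $k=1,2$. Induction gives (4.2).

The function $t-\sigma/t$ is strictly increasing for $t>0$ and equals $\rho+\sigma$ at $t=\xi$. Hence $\xi<1$ if and only if $\rho+\sigma<1-\sigma$, which is the inequality $2\zeta<1-\alpha$. $\square$

Our $\xi$ is the rate $\xi_+$ of [7]. Our $\vartheta$ is the least constant for which (4.2) can hold at $k=1,2$, so it is no larger than the constant $a_1+|a_2|$ obtained there. The second characteristic root and the coefficients $a_1,a_2$ are not needed.

The bound in [7] is first derived for a general splitting $M-N$. In that setting the error equation $\mathbf e_{k+1}=M^{-1}N\mathbf e_k+M^{-1}\mathbf s_k$ gives (4.3) directly, with $\rho=\|M^{-1}N\|$ and $\sigma=\zeta\|M^{-1}\|$. The same induction then proves (4.2), provided $\rho+\sigma>0$.

The condition $\xi_+<1$ is studied in [7] through an approximation and a plot. Theorem 4.4 decides it exactly and shows that it does not depend on $\beta$. The condition is sufficient for convergence; we do not claim that it is necessary.

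## 5. Conclusions.

For $0<\beta<\alpha<1$, the outer, inner, and inexact convergence bounds of [7] all follow from substitutions in (4.1). The main result takes one substitution and one subtraction, and its original proof, though short, needed the norm of an inverse matrix. For finitely many inner steps and for inexact solves, a scalar induction replaces the matrix polynomial and the closed-form solution of a recurrence, respectively.

Stochasticity entered only through (2.2) and the example showing sharpness. The four results of section 4 therefore hold for any matrix and any norm that satisfy (2.2), including the substochastic link matrix without its dangling node correction. They are worst-case bounds, and they do not explain the savings in matrix-vector products over the power method reported in [7].
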